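\documentclass[a4paper,leqno,11pt]{amsart}
\usepackage[margin=23mm]{geometry}
\usepackage{amsmath,amssymb,enumitem,mathtools,booktabs}
\usepackage[hidelinks]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\me}{\mathrm{e}}
\newcommand{\dint}{\,\mathrm{d}}
\newcommand{\Hd}{\dot H^1}
\newcommand{\Ld}{\dot L^2}
\newcommand{\E}{\mathcal{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\AB}{\mathcal{A}_{\mathcal B}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\amin}{a_{\min}}
\newcommand{\amax}{a_{\max}}
\DeclareMathOperator{\dv}{div}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\inner}{\langle}{\rangle}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{proposition}[equation]{Proposition}
\newtheorem{lemma}[equation]{Lemma}
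\newtheorem{corollary}[equation]{Corollary}
\newtheorem*{thmA}{Theorem A}
\newtheorem*{thmB}{Theorem B}
\newtheorem*{thmC}{Theorem C}
\theoremstyle{definition}
\newtheorem{assumption}[equation]{Assumption}

\begin{document}

\title[Darcy emulation without curvature, locality or smoothness]{Heat-Semigroup Emulation of the Darcy Operator\\ without Curvature, Locality or Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We emulate the solution operator $(a,f)\mapsto u$ of $-\dv(a\nabla u)=f$ by networks made of heat layers $P_t$ and pointwise products, for every symmetric Markov semigroup with a spectral gap.
A recent theorem of Hanrahan requires in addition strong locality, a Bakry--\'Emery bound, and a coefficient with bounded gradient and Laplacian.
We drop the first two hypotheses, so that graphs and fractals are included, and replace the third by an arbitrary modulus of continuity measured by the semigroup.
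The construction rests on the operator $v\mapsto[(P_ta)v-P_t(aP_tv)]/(2t)$, which is symmetric and has the ellipticity bounds of $a$ at every $t$.
At contrast $\kappa$ the number of blocks falls from order $\kappa\log(1/\varepsilon)$ to order $\sqrt\kappa\log(1/\varepsilon)$, and the degree of the network in $a$ is optimal up to an additive term independent of $\varepsilon$.
On the torus we cover discontinuous coefficients of bounded variation, with parameters that can be chosen independently of the dimension, and we show that a class of two-phase media can be emulated if and only if it is relatively compact in $L^1$.
The cancellation caused by the factor $1/(2t)$ remains.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{The question}
Let $P_t=\me^{-tL}$ be the heat semigroup of $L=-\Delta$ on $\TT^d=(\RR/2\pi\mathbb Z)^d$ with normalised measure, or more generally a symmetric Markov semigroup with spectral gap at least one.
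Fix $0<\amin<\amax$ and call a measurable function with values in $[\amin,\amax]$ a \emph{coefficient}.
We write $G(a,f)$ for the mean-zero solution of $-\dv(a\nabla u)=f$, $\norm{\cdot}$ for the $L^2$ norm, and $\norm{u}_1=\norm{\nabla u}$; Section~\ref{subsec:setting} gives the general definitions.

A \emph{network} is a finite composition of heat layers $P_s$ and resolvents $J_s=(I+sL)^{-1}$ with $s>0$, pointwise products, and affine combinations with constant weights.
It \emph{emulates $G$ on a class $\A$ to accuracy $\varepsilon$} if its output $\Net(a,f)$ satisfies
\[
\norm{G(a,f)-\Net(a,f)}_1\le\varepsilon\qquad\text{for all }a\in\A\text{ and all mean-zero $f$ with }\norm f\le1.
\]
Throughout,
\[
\kappa=\frac{\amax}{\amin},\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \bar a=\frac{\amin+\amax}2,\qquad b=\frac a{\bar a}-1,\qquad \eta=\varepsilon\amin .
\]
We assume $\eta<1$, since otherwise the zero network will do.

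This model was introduced by Hanrahan \cite{Han26}.
The main theorem of that paper, \cite[Theorem~B]{Han26}, concerns strongly local Dirichlet spaces with a spectral gap and a Bakry--\'Emery bound $\mathrm{BE}(-K,\infty)$.
With $\Gamma$ the carr\'e du champ, it gives emulation on
\[
\AB(B)=\bigl\{a:\ b\in D(L),\ \norm{\sqrt{\Gamma(b)}}_\infty+\norm{Lb}_\infty\le B\bigr\}
\]
by about $\frac\kappa2\log(4/\eta)$ blocks when $\kappa$ is large.
On the torus, \cite[Theorem~C]{Han26} lowers the regularity to $1+\theta$ derivatives in the Wiener sense.
Discontinuous coefficients are outside these results, and \cite[Section~7]{Han26} leaves open the case of graphs, Chebyshev acceleration, and truncation after each step.
We ask which of the hypotheses are needed.

\subsection{The mechanism: the coefficient as a weight on the product defect}
The block of \cite{Han26} expands $\dv(b\nabla u)$ by the Leibniz rule and approximates $\nabla b\cdot\nabla u$ by the product defect
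$\Gamma_t(b,u)=\frac1{2t}[P_t(bu)-P_tb\,P_tu]$.
The coefficient is therefore differentiated.
We apply the defect to the solution and the \emph{test function} instead, and replace $\int a\,\nabla u\cdot\nabla v$ by $\int a\,\Gamma_t(u,v)$.
The operator of this form is
\begin{equation}\label{eq:A}
A_tv=\frac1{2t}\bigl[(P_ta)\,v-P_t(a\,P_tv)\bigr].
\end{equation}
Since $2t\,\Gamma_t(v,v)$ is a variance, it is nonnegative. Hence
\begin{equation}\label{eq:sandwich}
\amin L_t\le A_t\le\amax L_t,\qquad L_t:=\frac{I-P_{2t}}{2t},
\end{equation}
for every coefficient and every $t>0$.
Stability thus needs no regularity and no approximation in operator norm.
Consistency has to be checked on one function only, the exact solution.

\subsection{Preconditioning and the scheme}
The operator $L_t$ is inverted, up to an exponentially small error, by the telescoping product
\[
R=2t\prod_{j=1}^m(I+P_{2^jt}).
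\]
Our network is the Chebyshev semi-iteration for $RA_t$, followed by one heat layer:
\begin{equation}\label{eq:scheme}
\begin{gathered}
v_0=0,\qquad v_1=\tau Rf,\qquad \Net_{\varepsilon,t}(a,f)=P_tv_{N+1},\\
v_{n+1}=\beta_n\bigl(v_n+\tau R(f-A_tv_n)\bigr)+(1-\beta_n)v_{n-1}\qquad(1\le n\le N).
\end{gathered}
\end{equation}
Here $t\in(0,\frac12]$, the scalars $\tau$ and $\beta_n$ are given in \eqref{eq:weights}, and
\begin{equation}\label{eq:recipe}
N=\Bigl\lfloor\frac{\log(24/\eta)}{\log(1/\rho)}\Bigr\rfloor\le\frac{\sqrt\kappa}2\log\frac{24}\eta,\qquad
\delta=\frac\eta{24(N+1)},\qquad
m=\Bigl\lfloor\log_2\frac{\log(1/\delta)}t\Bigr\rfloor .
\end{equation}
The network has $N$ blocks. It uses $2N$ products, $(N+1)(m+2)$ heat applications and no resolvent.
The coefficient class affects only the choice of $t$.

\subsection{Results}
The first result concerns discontinuous coefficients on the torus.
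Let $\abs{Da}$ be the total variation, normalised to equal $\int\abs{\nabla a}$ for smooth $a$.

\begin{thmA}[$\TT^d$, bounded variation; Section~\ref{subsec:torus}]
There is an absolute constant $c_0\in(0,\frac14]$ with the following property.
Let $B\ge1$ and
\[
0<\gamma\le\min\Bigl\{\frac{c_0}\kappa,\ \max\Bigl\{\frac1d,\frac{\eta^2}{256}\Bigr\}\Bigr\},\qquad
t=\frac1{2B^2}\Bigl(\frac\eta{28\kappa}\Bigr)^{4/\gamma}.
\]
Then $\Net_{\varepsilon,t}$ emulates $G$ to accuracy $\varepsilon$ on the class of all coefficients on $\TT^d$ with $\abs{Da}\le B\amax$.
\end{thmA}

The largest permitted $\gamma$ gives $m=O\bigl((\kappa+\min\{d,\eta^{-2}\})\log(2\kappa/\eta)+\log B\bigr)$.
The choice $\gamma=\min\{c_0/\kappa,\eta^2/256\}$ gives one network that works in every dimension.

The main theorem holds without any geometry.
It measures the coefficient by its \emph{heat modulus}
\[
\omega_a(t)=\sup_{0<s\le t}\norm{P_s(a^2)-2aP_sa+a^2}_\infty^{1/2}.
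\]
If $P_s$ has a kernel, the function inside the norm is $\int(a(y)-a(x))^2p_s(x,\mathrm dy)$.
A coefficient is \emph{admissible} if its Darcy form is defined as in Section~\ref{subsec:setting}.
This holds whenever $\omega_a(t)\to0$ as $t\to0$, and it holds for all coefficients if a carr\'e du champ exists.

\begin{thmB}[symmetric Markov semigroups; Section~\ref{sec:main}]
Let $P_t$ be a symmetric Markov semigroup on a probability space, with spectral gap at least one.
For every admissible coefficient $a$, every mean-zero $f\in L^2$ and every $t\in(0,\frac12]$,
\begin{equation}\label{eq:main}
\norm{G(a,f)-\Net_{\varepsilon,t}(a,f)}_1\le\Bigl(\frac\varepsilon4+\frac{6\sqrt t}{\amin}+\frac{15\,\omega_a(t)}{\amin^2}\Bigr)\norm f .
\end{equation}
In particular, for $B\ge1$ and $\theta\in(0,1]$, the network emulates $G$ to accuracy $\varepsilon$
\begin{enumerate}[label=(\roman*)]
\item on $\{a:\omega_a(s)\le B\amin s^{\theta/2}\text{ for }s\le1\}$, with $t=(\eta/(28B))^{2/\theta}$;
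\item on $\AB(B)$ whenever a carr\'e du champ exists, and on the Wiener class $\{a:\sum_k\abs k\abs{\hat b_k}\le B\}$ of $\TT^d$, with $t=\bigl(\eta/(20B(\kappa+1))\bigr)^2$.
\end{enumerate}
\end{thmB}

Part (ii) covers every class treated in \cite{Han26}, and its heat time is the one used there for $\AB(B)$ at curvature $K=0$.
The third result describes the limits of the model.

\begin{thmC}[compactness and degree; Sections~\ref{subsec:compact} and~\ref{subsec:degree}]\leavevmode
\begin{enumerate}[label=(\roman*)]
\item In the setting of Theorem~B, let $L$ have compact resolvent and a carr\'e du champ. If a class $\A$ of coefficients is relatively compact in $L^1$, then $\Net_{\varepsilon,t}$ emulates $G$ on $\A$ to accuracy $\varepsilon$ for all sufficiently small $t$.
\item On $\TT^d$, suppose that for every $\varepsilon>0$ some network emulates $G$ on $\A$ to accuracy $\varepsilon$. Suppose also that either each of these networks ends with a layer $P_s$ or $J_s$, or each $a\in\A$ takes only the values $\amin$ and $\amax$. Then $\A$ is relatively compact in $L^1$.
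\item If $1$ is an eigenvalue of $L$, every network that emulates $G$ on the constant coefficients to accuracy $\varepsilon$ has degree at least $N-3\sqrt\kappa$ as a polynomial in $a$. The degree of $\Net_{\varepsilon,t}$ is at most $N$.
\end{enumerate}
\end{thmC}

\subsection{What is new, and what is borrowed}
The table compares our results with \cite{Han26}.
Its last three rows refer to $\AB(B)$ and to networks without resolvents.
\begin{center}\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lll}
\toprule
 & \cite{Han26} & this paper\\
\midrule
semigroup & gap, strong locality, $\mathrm{BE}(-K,\infty)$ & gap\\
coefficient & $\Gamma(b)$ and $Lb$ bounded & any heat modulus tending to $0$\\
classes on $\TT^d$ & $C^2$-type, or $1+\theta$ Wiener derivatives & any $L^1$-compact class\\
blocks & $\approx\frac\kappa2\log(4/\eta)$ for large $\kappa$ & $\le\frac{\sqrt\kappa}2\log(24/\eta)$\\
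heat applications per block & $O(\log^2(2\kappa B/\eta))$ & $O(\log(2\kappa B/\eta))$\\
products per block & $3$ & $2$\\
\bottomrule
\end{tabular}
\end{center}
The new steps are the use of \eqref{eq:A} as a block, its consistency estimate (Proposition~\ref{prop:strang}), and a regularity estimate for the Darcy solution that holds for every semigroup in our setting (Theorem~\ref{thm:regularity}).
The last of these takes the place of the curvature bound.

The primitives, and the idea of building the Darcy operator from a product defect, are due to \cite{Han26}.
Lemma~\ref{lem:interpolation} is the standard semigroup interpolation formula \cite{BGL14}, and Proposition~\ref{prop:strang} follows the pattern of Strang's lemmas.
Kernel approximations of elliptic operators that retain coercivity also underlie the point integral method \cite{LS15}.
The Chebyshev semi-iteration is classical \cite{GV61}, and Chebyshev polynomials are used in \cite{DMU26} to build ReLU networks for sparse linear systems.
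The telescoping inverse appears, for example, in \cite{CM06,KPRS22}.
The heat modulus is a relative of the semigroup BMO norms of \cite{JM12}, and Lemma~\ref{lem:commutator} uses the form-bound argument associated with \cite{SV96,Fit00}.
Theorem~A uses Meyers' method \cite{Mey63}, which is applied to discontinuous coefficients in a similar way in \cite{BDN13}.
For Darcy surrogates with access to coordinates or bases, see \cite{KLM21,MS23,CGHL26} and the survey \cite{SWZ26}.

\subsection{Scope and cost}\label{subsec:scope}
All statements concern networks with prescribed weights, evaluated in exact arithmetic, and scalar coefficients.

\emph{Conditioning.}
The block \eqref{eq:A} divides a difference by $2t$, so the cancellation described in \cite{Han26} is still present.
On $\AB(B)$ the factor $1/(2t)$ is no larger than there.
On the Wiener classes of regularity $1+\theta$ it improves from order $\varepsilon^{-2/\theta}$ to order $\varepsilon^{-2}$.
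In Theorem~A it is a high power of $1/\varepsilon$, although the size of the network depends only on its logarithm.

\emph{Optimality.}
Theorem~C(iii) bounds the number of blocks for schemes in which each block raises the degree by one, as here and in \cite{Han26}.
It gives no such bound for networks that use repeated squaring.

\subsection{Organisation}
Section~\ref{sec:scheme} analyses the iteration and reduces the remaining error to two quantities attached to the exact solution.
Section~\ref{sec:main} bounds them by the heat modulus, and Section~\ref{sec:rough} bounds them for discontinuous coefficients.
Section~\ref{sec:real} treats counts, degree and spectral truncation, and Section~\ref{sec:conclusion} lists open points.
Two auxiliary lemmas are proved in Appendix~\ref{app:aux}.

\section{From the product defect to a variational scheme}\label{sec:scheme}

\subsection{Setting and notation}\label{subsec:setting}
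The following assumption is in force throughout.

\begin{assumption}\label{ass}
$(X,\mu)$ is a probability space, and $P_t=\me^{-tL}$ is a strongly continuous semigroup of self-adjoint, positivity preserving operators on real $L^2(\mu)$ with $P_t1=1$.
Moreover $L\ge I$ on the subspace $\Ld$ of mean-zero functions.
\end{assumption}

Any other positive gap is reduced to this one by rescaling time.
Let $\E$ be the Dirichlet form of $L$, with domain $V=D(L^{1/2})$.
We put $\norm u_1^2=\E(u,u)$ and $\Hd=V\cap\Ld$, and $\norm f_{-1}=\norm{L^{-1/2}f}\le\norm f$ for $f\in\Ld$.
The space $V_\infty=V\cap L^\infty$ is an algebra, is dense in $V$, and is stable under composition with Lipschitz functions \cite[Chapter~I]{BH91}.
For $h,u,v\in V_\infty$, the energy with weight $h$ is
\begin{equation}\label{eq:weighted}
\E_h(u,v)=\tfrac12\bigl[\E(hu,v)+\E(u,hv)-\E(h,uv)\bigr],\qquad \E_h(u)=\E_h(u,u).
\end{equation}
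A \emph{carr\'e du champ} is a continuous, symmetric, bilinear map $\Gamma\colon V\times V\to L^1$ with $\Gamma(u)=\Gamma(u,u)\ge0$ and $\E_h(u,v)=\int h\,\Gamma(u,v)\dint\mu$.
If there is one, let $\mathcal C=L^\infty$, and define $\E_h$ by this integral.
Otherwise let $\mathcal C$ be the closure of $V_\infty$ in $L^\infty$.
A coefficient is \emph{admissible} if it lies in the algebra $\mathcal C$.
The next lemma is standard; a proof is included in Appendix~\ref{app:aux}.

\begin{lemma}[Weighted energies]\label{lem:energies}
The map \eqref{eq:weighted} extends to a bounded trilinear map on $\mathcal C\times V\times V$, which equals $\E(u,v)$ for $h\equiv1$. It has the following properties.
\begin{enumerate}[label=\textup{(F\arabic*)}]
\item $\E_h(u)\ge0$ if $h\ge0$, and $\E_{gh}(u,v)^2\le\E_{g^2}(u)\,\E_{h^2}(v)$ for all $g,h\in\mathcal C$.
\item $\E_c(y,z)+\E_z(y,c)=\E(y,cz)$ for $c,y,z\in V_\infty$.
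\item $\E(z^2/g,g)\le\norm z_1^2$ for $z,g\in V_\infty$ with $g$ bounded below by a positive constant.
\item $s\mapsto\E_{P_sh}(u,v)$ is continuous on $(0,\infty)$ for $h\in L^\infty$ and $u,v\in V$.
\end{enumerate}
\end{lemma}

For admissible $a$ and $f\in\Ld$, let $u=G(a,f)\in\Hd$ be the Lax--Milgram solution of
\[
\E_a(u,v)=\inner{f,v}\qquad(v\in\Hd).
\]
On the spaces of \cite{Han26} this is the Darcy problem considered there.
On a graph it is the problem in which the conductance of the edge $xy$ is multiplied by $\frac12(a(x)+a(y))$.
If $u'=G(a',f')$, then testing with $u$ and with $u'-u$ and using (F1) gives
\begin{equation}\label{eq:stability}
\amin\norm u_1\le\norm f_{-1},\qquad
\amin\norm{u'-u}_1\le\norm{f'-f}_{-1}+\E_{(a'-a)^2}(u)^{1/2}.
\end{equation}

\subsection{The block is elliptic at every heat time}
The operator $A_t$ is bounded and self-adjoint on $L^2$.
It annihilates constants, so it preserves $\Ld$.

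\begin{lemma}[Interpolation identity]\label{lem:interpolation}
For every coefficient $a$ and all $w,v\in L^2$,
\begin{equation}\label{eq:interpolation}
\inner{A_tw,v}=\frac1t\int_0^t\E_{P_{t-r}a}(P_rw,P_rv)\dint r,\qquad
\inner{L_tv,v}=\frac1t\int_0^t\norm{P_rv}_1^2\dint r .
\end{equation}
In particular \eqref{eq:sandwich} holds.
\end{lemma}

\begin{proof}
The second identity follows from the spectral theorem.
By (F1), it shows that both sides of the first identity are continuous on $L^2\times L^2$, so we may take $w$ and $v$ bounded.
Let $\Psi(r)=\int P_{t-r}a\,P_rw\,P_rv\dint\mu$.
The three factors are uniformly bounded, continuous in $L^2$ on $[0,t]$, and continuously differentiable in $L^2$ on $(0,t)$.
By the product rule and \eqref{eq:weighted}, $\Psi'(r)=-2\E_{P_{t-r}a}(P_rw,P_rv)$.
Finally, $\Psi(0)-\Psi(t)=2t\inner{A_tw,v}$.
\end{proof}

On $\Ld$ we use the norm $\norm v_A=(\inner{A_tv,v}/\amin)^{1/2}$.
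Since $\norm{P_rv}_1$ decreases in $r$, the lemma gives
\begin{equation}\label{eq:norms}
\norm{P_tv}_1\le\inner{L_tv,v}^{1/2}\le\norm v_A,\qquad\text{and}\qquad\norm v_A\le\sqrt\kappa\,\norm v_1\ \text{ if }v\in\Hd .
\end{equation}
The inequality $1-\me^{-x}\ge x/(1+x)$ gives $L_t^{-1}\le L^{-1}+2t$ on $\Ld$.
We may therefore define
\[
u_t=A_t^{-1}f,\qquad G_t(a,f)=P_tu_t\qquad(f\in\Ld),
\]
and \eqref{eq:sandwich} yields
\begin{equation}\label{eq:apriori}
\amin\norm{u_t}_A\le\bigl(\norm f_{-1}^2+2t\norm f^2\bigr)^{1/2}.
\end{equation}
For admissible $a$, \eqref{eq:stability}, \eqref{eq:norms} and \eqref{eq:apriori} give the crude bound
\begin{equation}\label{eq:crude}
\amin\norm{G(a,f)-G_t(a,f)}_1\le2\norm f_{-1}+\sqrt{2t}\,\norm f .
\end{equation}

\subsection{The accelerated iteration}
Let $T_n$ be the Chebyshev polynomials of the first kind.
The weights in \eqref{eq:scheme} are
\begin{equation}\label{eq:weights}
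\ell=(1-\delta)\amin,\qquad\tau=\frac2{\amax+\ell},\qquad\nu=\frac{\amax+\ell}{\amax-\ell},\qquad\beta_n=\frac{2\nu T_n(\nu)}{T_{n+1}(\nu)} .
\end{equation}

\begin{proposition}[Iteration error]\label{prop:iteration}
For every coefficient $a$, every $f\in\Ld$ and every $t\in(0,\frac12]$,
\[
\norm{G_t(a,f)-\Net_{\varepsilon,t}(a,f)}_1\le\tfrac14\varepsilon\norm f .
\]
\end{proposition}

\begin{proof}
Telescoping gives $RL_t=I-P_{2^{m+1}t}$, and $2^{m+1}t\ge\log(1/\delta)$.
By the spectral gap, $(1-\delta)R^{-1}\le L_t\le R^{-1}$ on $\Ld$, and hence $\ell R^{-1}\le A_t\le\amax R^{-1}$.
Thus $RA_t$ has spectrum in $[\ell,\amax]$. It is self-adjoint for the inner product of $\norm\cdot_A$.

The polynomials $p_n(\lambda)=T_n(\nu(1-\tau\lambda))/T_n(\nu)$ satisfy $p_0=1$, $p_1=1-\tau\lambda$ and
$p_{n+1}=\beta_n(1-\tau\lambda)p_n+(1-\beta_n)p_{n-1}$.
By induction, $u_t-v_n=p_n(RA_t)u_t$.
Put $x=\kappa^{-1/2}$, $y=x\sqrt{1-\delta}$ and $\tilde\rho=(1-y)/(1+y)$.
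On $[\ell,\amax]$ we have $\abs{p_n}\le1/T_n(\nu)\le2\tilde\rho^{\,n}$, and
\[
0\le\tilde\rho-\rho=\frac{2(x-y)}{(1+x)(1+y)}\le\frac{2x\delta}{1+x}\le\delta .
\]
Therefore $\tilde\rho^{\,N+1}\le\rho^{N+1}+(N+1)\delta\le\eta/12$.
By \eqref{eq:norms} and \eqref{eq:apriori},
\[
\norm{P_t(u_t-v_{N+1})}_1\le\frac\eta6\norm{u_t}_A\le\frac{\sqrt2}6\,\varepsilon\norm f.\qedhere
\]
\end{proof}

\subsection{The consistency error and its three terms}
Let $a$ be admissible and $u=G(a,f)$. Define
\[
Z^2=\frac1{t\,\amin}\int_0^t\E_{P_{t-r}a}(u-P_ru)\dint r,\qquad
W^2=\sup_{0<s\le t}\E_{(P_sa-a)^2}(u).
\]
The quantity $Z$ measures the energy of $u$ at scales below $\sqrt t$.
The quantity $W$ measures the oscillation of $a$ at those scales, weighted by the energy of $u$.
For $0\le r\le t$ we have $\frac rt(1-\me^{-t\lambda})\le1-\me^{-r\lambda}\le1-\me^{-t\lambda}$. Consequently
\begin{equation}\label{eq:Z}
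\norm{u-P_tu}_1^2\le\frac3t\int_0^t\norm{u-P_ru}_1^2\dint r\le3Z^2,\qquad Z\le\sqrt\kappa\,\norm{u-P_tu}_1 .
\end{equation}

\begin{proposition}[Consistency]\label{prop:strang}
For every admissible $a$, every $f\in\Ld$ and every $t>0$,
\[
\norm{G(a,f)-G_t(a,f)}_1\le\norm{u-P_tu}_1+\norm{u-u_t}_A\le(1+\sqrt3)Z+\frac{W+\sqrt{2t}\,\norm f}{\amin}.
\]
\end{proposition}

\begin{proof}
The first inequality follows from \eqref{eq:norms}.
Put $v=u-u_t\in\Ld$ and $a_r=P_{t-r}a$.
For $r>0$ we have $P_rv\in\Hd$, so $\E_a(u,P_rv)=\inner{f,P_rv}$.
Since $\inner{A_tv,v}=\inner{A_tu,v}-\inner{f,v}$, Lemma~\ref{lem:interpolation} gives
\[
\amin\norm v_A^2=\frac1t\int_0^t\Bigl[\E_{a_r}(P_ru-u,P_rv)+\E_{a_r-a}(u,P_rv)+\inner{f,P_rv-v}\Bigr]\dint r .
\]
By Cauchy--Schwarz and \eqref{eq:interpolation}, the first term contributes at most $\amin Z\norm v_A$.
By (F1), the second integrand is at most $W\norm{P_rv}_1$, so it contributes at most $W\inner{L_tv,v}^{1/2}\le W\norm v_A$.
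For the third term, $(1-\me^{-r\lambda})^2\le1-\me^{-2t\lambda}$ gives $\norm{P_rv-v}^2\le2t\inner{L_tv,v}\le2t\norm v_A^2$.
Hence $\norm v_A\le Z+(W+\sqrt{2t}\norm f)/\amin$, and \eqref{eq:Z} completes the proof.
\end{proof}

\section{Markov semigroups with a spectral gap: the main theorem}\label{sec:main}

The heat modulus bounds $W$ directly.
The work in this section is to show that it also bounds $Z$, with no gradient estimate for $P_t$.

\subsection{The heat modulus and the coefficient classes}
The following lemma is proved in Appendix~\ref{app:aux}.

\begin{lemma}[Heat modulus]\label{lem:modulus}
Let $a\in L^\infty$ and $t>0$.
\begin{enumerate}[label=(\roman*)]
\item $\norm{P_sa-a}_\infty\le\omega_a(t)$ for $s\le t$. In particular, $a\in\mathcal C$ if $\omega_a(t)\to0$ as $t\to0$.
\item $J_t(a^2)-2aJ_ta+a^2\le4\,\omega_a(t)^2$ a.e.
\item If a carr\'e du champ exists and $a\in D(L)$, then $\omega_a(t)\le\sqrt{2t}\,\norm{\sqrt{\Gamma(a)}}_\infty+2t\norm{La}_\infty$.
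\item On $\TT^d$, $\omega_a(t)\le\sqrt{2t}\sum_k\abs k\abs{\hat a_k}$.
\end{enumerate}
\end{lemma}

\emph{Examples.}
Suppose that $X$ has a metric $\varrho$ and that $P_s$ has a kernel with $\int\varrho(x,y)^2p_s(x,\mathrm dy)\le Cs^\vartheta$ for some $\vartheta>0$.
By Jensen's inequality, a $\theta$-H\"older function satisfies $\omega_a(t)\le[a]_{C^\theta}(Ct^\vartheta)^{\theta/2}$.
The moment bound holds with $C=2d$ and $\vartheta=1$ on $\TT^d$, and also for the nearest-neighbour difference Laplacian on $\TT^d$ at every mesh size.
It holds with $\vartheta=2/d_w$ on fractals with sub-Gaussian heat kernel bounds of walk dimension $d_w$.

\subsection{Statements}
Let $a$ be admissible, $f\in\Ld$, $u=G(a,f)$ and $t>0$.
We abbreviate $\omega=\omega_a(t)$ and $\sigma=\omega/\amin$.

\begin{theorem}[Regularity of the solution]\label{thm:regularity}
With $F=(\sqrt t+\frac72\sigma)\norm f$,
\[
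\frac1t\int_0^t\E_a(u-P_ru)\dint r\le\frac{(\me-1)F^2}{\amin},\qquad
\norm{u-P_tu}_1\le\frac{2.3\,F}{\amin}.
\]
\end{theorem}

\begin{theorem}[Error of the variational approximation]\label{thm:consistency}
\[
\amin\norm{G(a,f)-G_t(a,f)}_1\le(6\sqrt t+15\sigma)\norm f .
\]
\end{theorem}

Neither estimate involves $\amax$.

\subsection{Proofs}
Put $\norm z_*^2=\norm z_1^2+t^{-1}\norm z^2$.
The key lemma compares the divergence-form operator with the non-divergence operator $cL$, where $c$ is a smoothed coefficient.
We have no pointwise bound for the gradient of $c$, but a bound in the sense of forms is enough.

\begin{lemma}[Commutator estimate]\label{lem:commutator}
Let $c=J_ta$. For all $y\in D(L)$ and $z\in V$,
\[
\abs{\E_a(y,z)-\inner{Ly,cz}}\le\tfrac72\,\omega\,\norm y_1\norm z_* .
\]
\end{lemma}

\begin{proof}
Let $g=J_t(a^2)-c^2\in V_\infty$.
Since $J_t$ is a Markov operator, $g\ge0$.
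Lemma~\ref{lem:modulus}(ii) says that $g+(a-c)^2\le4\omega^2$. Hence $g\le4\omega^2$ and $\abs{a-c}\le2\omega$.

We have $Lc=(a-c)/t$ and $LJ_t(a^2)=(a^2-J_t(a^2))/t$. So for $h\in V_\infty$,
\begin{align*}
2\E_h(c)&=2\E(hc,c)-\E(h,J_t(a^2))+\E(h,g)\\
&=\E(h,g)+\frac1t\int h\bigl[2c(a-c)-a^2+J_t(a^2)\bigr]\dint\mu\\
&=\E(h,g)+\frac1t\int h\bigl[g-(a-c)^2\bigr]\dint\mu .
\end{align*}
Let $z\in V_\infty$ and $\zeta>0$, and take $h=z^2/(g+\zeta)$.
By (F3), $\E(h,g)=\E(h,g+\zeta)\le\norm z_1^2$. Also $hg\le z^2$.
Thus $2\E_h(c)\le\norm z_*^2$.
Since $z^2\le(4\omega^2+\zeta)h$, we may apply (F1) and let $\zeta\to0$ to obtain
\[
\E_{z^2}(c)\le2\omega^2\norm z_*^2 .
\]
For $y,z\in V_\infty$, (F2) and (F1) now give
\[
\abs{\E_a(y,z)-\E(y,cz)}=\abs{\E_{a-c}(y,z)-\E_z(y,c)}
\le2\omega\norm y_1\norm z_1+\sqrt2\,\omega\norm y_1\norm z_* ,
\]
and $2+\sqrt2\le\frac72$.
By density the bound extends to $y\in V$.
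For $y\in D(L)$ we have $\E(y,cz)=\inner{Ly,cz}$, and in that form the bound extends to $z\in V$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regularity}]
Let $c=J_ta\ge\amin$, $z_r=u-P_ru\in\Hd$ and $\Phi(r)=\int cz_r^2\dint\mu$.
Then $\Phi$ is continuous, $\Phi(0)=0$, and $\Phi'(r)=2\inner{LP_ru,cz_r}$ for $r>0$.
The Darcy equation gives $\E_a(z_r)=\inner{f,z_r}-\E_a(P_ru,z_r)$.
Apply Lemma~\ref{lem:commutator} with $y=P_ru$, and use $\norm{P_ru}_1\le\norm f/\amin$ and $\norm{z_r}\le\sqrt t\norm{z_r}_*$. This gives
\[
\E_a(z_r)+\tfrac12\Phi'(r)\le F\norm{z_r}_*\le\frac{F^2}{2\amin}+\frac{\amin}2\norm{z_r}_*^2
\le\frac{F^2}{2\amin}+\frac12\E_a(z_r)+\frac{\Phi(r)}{2t}.
\]
Therefore
\[
\me^{-r/t}\E_a(z_r)+\bigl(\me^{-r/t}\Phi(r)\bigr)'\le\me^{-r/t}F^2/\amin .
\]
Integrating over $[0,t]$ and using $\Phi(t)\ge0$, we find $\me^{-1}\int_0^t\E_a(z_r)\dint r\le t(1-\me^{-1})F^2/\amin$.
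This is the first claim.
The second follows from the first inequality in \eqref{eq:Z}, since $3(\me-1)<2.3^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:consistency}]
If $\sigma\ge2/15$, the claim follows from \eqref{eq:crude}.
Let $\sigma<2/15$.
By Lemma~\ref{lem:modulus}(i), $W\le\omega\norm u_1\le\sigma\norm f$, and $P_sa\le(1+\sigma)a$ for $s\le t$.
Theorem~\ref{thm:regularity} then gives $\amin Z\le\bigl(\frac{17}{15}(\me-1)\bigr)^{1/2}F\le1.4F$.
The right-hand side of Proposition~\ref{prop:strang}, multiplied by $\amin$, is thus at most
\[
\bigl[3.83\,(\sqrt t+\tfrac72\sigma)+\sigma+\sqrt{2t}\,\bigr]\norm f\le(6\sqrt t+15\sigma)\norm f.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~B]
Estimate \eqref{eq:main} follows by adding Theorem~\ref{thm:consistency} and Proposition~\ref{prop:iteration}.
It remains to check that $6\sqrt t+15\sigma\le\frac34\eta$.
In case (i) the left-hand side is at most $21Bt^{\theta/2}=\frac34\eta$.
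In case (ii), Lemma~\ref{lem:modulus}(iii) and (iv), with $2t\le1$, give $\omega\le\bar aB\sqrt{2t}$, that is, $\sigma\le(\kappa+1)B\sqrt{t/2}$.
Since $(\kappa+1)B\ge2$, the left-hand side is at most $14(\kappa+1)B\sqrt t=0.7\eta$.
\end{proof}

\section{Discontinuous coefficients: rates and the role of compactness}\label{sec:rough}

On the torus, the heat modulus of a coefficient with a jump does not tend to zero.
Proposition~\ref{prop:strang} still applies, and it gives a small error provided the energy of $u$ does not concentrate where $a$ oscillates.

\subsection{A rate on the torus}\label{subsec:torus}
Let $\xi_r$ be a centred Gaussian vector in $\RR^d$ with covariance $2rI$.
Write $v^h=v(\cdot+h)$, so that $P_rv=\EE\,v^{\xi_r}$, and put
\[
\Omega_a(t)=\amax^{-1}\sup_{0<r\le t}\EE\norm{a^{\xi_r}-a}_{L^1}.
\]
We use two published results.
\begin{enumerate}[label=(T\arabic*)]
\item For $1<p<\infty$, the Riesz transform $\nabla L^{-1/2}$, set equal to zero on constants, maps $L^p(\TT^d)$ to $L^p(\TT^d;\RR^d)$ with a bound depending only on $p$ \cite{Arc98}.
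\item $\norm{P_sv}_{L^p}\le\norm v$ for $2\le p\le1+\me^{2s}$. For the circle see \cite{Wei80,EY87}; the inequality tensorises \cite[Chapter~5]{BGL14}.
\end{enumerate}
The orthogonal projection $\mathcal P$ onto gradient fields is the Riesz transform composed with its adjoint.
By (T1) for $p=4$ and $p=\frac43$, its norm on real or complex $L^4$ vector fields is at most an absolute constant $M\ge\me$.
We set $c_0=1/(4\log M)$.

\begin{theorem}[Measurable coefficients on $\TT^d$]\label{thm:torus}
Let $s\in(0,1]$ and $0<\gamma\le\min\{c_0/\kappa,\max\{1/d,s/4\}\}$.
For every coefficient $a$, every $f\in\Ld$ and every $t>0$,
\[
\amin\norm{G(a,f)-G_t(a,f)}_1\le\bigl(2\sqrt s+7\sqrt{\kappa t}+24\,\kappa^{3/2}s^{-1/2}\,\Omega_a(t)^\gamma\bigr)\norm f .
\]
\end{theorem}

\begin{proof}
Let $\norm f=1$ and $g=P_sf$.
We have $\norm{f-g}_{-1}\le\sqrt s$ and $\norm{f-g}\le1$.
By linearity and \eqref{eq:crude}, the datum $f-g$ contributes at most $2\sqrt s+\sqrt{2t}$.
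It remains to treat $u=G(a,g)$.
Define $p\in(2,4]$ by $\frac12-\frac1p=\gamma$.

\emph{Integrability of the datum.}
We claim that $\norm{P_s}_{L^2\to L^p}\le3s^{-1/2}$.
If $\gamma\le s/4$, then $p\le2+2s$ and (T2) applies.
Otherwise $\gamma\le1/d$, and we use
\[
\norm{P_s}_{L^2\to L^\infty}^2=\sum_{k\in\mathbb Z^d}\me^{-2s\abs k^2}\le\bigl(1+\sqrt{\pi/(2s)}\bigr)^d\le(3s^{-1/2})^d .
\]
Interpolation gives $\norm{P_s}_{L^2\to L^p}\le(3s^{-1/2})^{d\gamma}$, which proves the claim.
Since $\abs{\nabla L^{-1}g}\le P_s\abs{\nabla L^{-1}f}$, it follows that $\norm{\nabla L^{-1}g}_{L^p}\le3s^{-1/2}$.

\emph{Integrability of the gradient.}
The equation reads $\nabla u+\mathcal P(b\nabla u)=\bar a^{-1}\nabla L^{-1}g$.
By interpolation between $L^2$ and $L^4$, the norm of $\mathcal P$ on $L^p$ is at most $M^{4\gamma}\le\me^{1/\kappa}\le\kappa/(\kappa-1)$.
Since $\norm b_\infty\le(\kappa-1)/(\kappa+1)$, the operator $\mathcal P(b\,\cdot)$ has norm at most $\kappa/(\kappa+1)$ on both $L^2$ and $L^p$.
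Summing the Neumann series gives $\norm{\nabla u}_{L^p}\le6s^{-1/2}/\amin$. Hence
\[
Y:=\amax\,\Omega_a(t)^\gamma\norm{\nabla u}_{L^p}\le6\kappa s^{-1/2}\Omega_a(t)^\gamma .
\]

\emph{The terms $W$ and $Z$.}
For a function $e$ with $\abs e\le\amax$, H\"older's inequality gives
\begin{equation}\label{eq:holder}
\norm{e\nabla u}\le\amax\bigl(\norm e_{L^1}/\amax\bigr)^\gamma\norm{\nabla u}_{L^p}.
\end{equation}
Taking $e=P_ra-a$ with $r\le t$ shows that $W\le Y$.
Next, $u^h=G(a^h,g^h)$, so \eqref{eq:stability} gives
\[
\amin\norm{u^h-u}_1\le\norm{g^h-g}_{-1}+\norm{(a^h-a)\nabla u}.
\]
We average this over $h=\xi_t$.
The average of the left-hand side is at least $\amin\norm{P_tu-u}_1$.
On the right,
\[
\EE\norm{g^{\xi_t}-g}_{-1}^2=\sum_{k\ne0}2(1-\me^{-t\abs k^2})\abs k^{-2}\abs{\hat g_k}^2\le2t,
\]
and the last term has mean at most $Y$, by \eqref{eq:holder} and Jensen's inequality.
With \eqref{eq:Z} we obtain $\amin Z\le\sqrt\kappa(\sqrt{2t}+Y)$.

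\emph{Sum.}
By Proposition~\ref{prop:strang}, the datum $g$ contributes at most $(2+\sqrt3)\sqrt\kappa\,(\sqrt{2t}+Y)$.
Add the contribution of $f-g$, and note that $(3+\sqrt3)\sqrt2<7$ and $6(2+\sqrt3)<24$.
\end{proof}

\begin{proof}[Proof of Theorem~A]
For smooth $a$ we have $\norm{a^h-a}_{L^1}\le\int\abs{h\cdot\nabla a}$, and so $\EE\norm{a^{\xi_r}-a}_{L^1}\le\sqrt{2r}\,\abs{Da}$.
Mollification extends this to functions of bounded variation.
Thus $\Omega_a(t)^\gamma\le(\sqrt{2t}\,B)^\gamma=\eta^2/(784\kappa^2)$. Moreover $\sqrt t\le\eta/(28\kappa)$.
With $s=\eta^2/64$, each of the three terms in Theorem~\ref{thm:torus} is at most $\eta/4$.
The iteration adds at most $\varepsilon/4$ to the error, by Proposition~\ref{prop:iteration}.
\end{proof}

\subsection{Which classes can be emulated}\label{subsec:compact}

\begin{proof}[Proof of Theorem~C(i)]
Replacing $\A$ by its closure, we may assume that it is compact in $L^1$.
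The unit ball of $\Ld$ is compact for $\norm\cdot_{-1}$.
By \eqref{eq:stability} and dominated convergence, $G$ is continuous on the product of these two compact sets.
Its image $U$ is therefore compact in $\Hd$.

The contractions $P_t$ converge strongly to the identity on $\Hd$ and on $L^1$, hence uniformly on $U$ and on $\A$.
By \eqref{eq:Z}, $Z\to0$ uniformly as $t\to0$.
The set $\{\Gamma(u):u\in U\}$ is compact in $L^1$, hence uniformly integrable, and for every $k>0$,
\[
W^2\le k\,\amax\sup_{s\le t}\norm{P_sa-a}_{L^1}+\amax^2\int_{\{\Gamma(u)>k\}}\Gamma(u)\dint\mu .
\]
So $W\to0$ uniformly as well.
Now apply Propositions~\ref{prop:strang} and~\ref{prop:iteration}.
\end{proof}

\begin{proof}[Proof of Theorem~C(ii)]
\emph{The form of a channel.}
Fix one of the networks and a smooth $f\in\Ld$ with $\norm f\le1$.
The layers $P_s$ and $J_s$ are convolutions with $W^{1,1}$ kernels.
By Arzel\`a--Ascoli, they map bounded subsets of $L^\infty$ to relatively compact subsets of $C^1$.
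By induction over the operations, every channel has the form $\sum_{k\le n}c_k[a]\,a^k$, where $n$ is fixed and each family $\{c_k[a]:a\in\A\}$ is relatively compact in $C^1$.

\emph{The output gradients are relatively compact in $L^2$.}
This is clear if the last layer is $P_s$ or $J_s$.
In the two-phase case the output is $w=\varphi+\psi\chi$, where $\chi$ is the indicator of $\{a=\amax\}$ and $\varphi,\psi$ range over relatively compact subsets of $C^1$.
Emulation forces $w\in H^1$.
The gradient of an $H^1$ function vanishes a.e.\ on its zero set.
Applying this to $w-\varphi$ and to $w-\varphi-\psi$ gives $\nabla w=\nabla\varphi+\chi\nabla\psi$ a.e.
In particular the outputs are bounded in $W^{1,\infty}$.

From any sequence in $\A$ we can therefore extract a subsequence along which $\varphi_n\to\varphi$ and $\psi_n\to\psi$ in $C^1$, and $w_n$ converges uniformly.
On $\{\psi\ne0\}$ the functions $\chi_n$ then converge a.e.
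On $\{\psi=0\}$ we have $\nabla\psi_n\to\nabla\psi=0$ a.e.
Hence $\nabla w_n$ converges a.e.\ and boundedly, and so in $L^2$.

Since $\varepsilon$ is arbitrary, it follows in both cases that $\{G(a,f):a\in\A\}$ is relatively compact in $\Hd$ for every smooth $f\in\Ld$.

\emph{From solutions to coefficients.}
Let $a_n\in\A$.
After passing to a subsequence, $a_n$ converges weakly-$*$ in $L^\infty$ to a coefficient $a$. Put $e_n=a_n-a$.
For smooth $f$, every strong limit point of $u_n=G(a_n,f)$ solves the equation with coefficient $a$.
Thus $u_n\to u=G(a,f)$ in $\Hd$, and
\[
\dv(e_n\nabla u)=\dv\bigl(a_n\nabla(u-u_n)\bigr)\to0\qquad\text{in }H^{-1}(\TT^d).
\]
Such $u$ are dense in $\Hd$, and $e_n$ is uniformly bounded.
So $\dv(e_n\nabla u)\to0$ in $H^{-1}$ for every real or complex $u\in H^1$.
Take $u=\me^{ix_j}$ and multiply by $\me^{-ix_j}$. This gives $\partial_je_n+ie_n\to0$ in $H^{-1}$.
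By Rellich's theorem $e_n\to0$ in $H^{-1}$. Therefore
\[
\norm{e_n}^2=\norm{e_n}_{H^{-1}}^2+\sum_{j=1}^d\norm{\partial_je_n}_{H^{-1}}^2\to0.\qedhere
\]
\end{proof}

The laminates $\bar a+\frac12(\amax-\amin)\operatorname{sgn}\sin(nx_1)$ have no subsequence that converges in $L^1$.
Hence, for small $\varepsilon$, no network emulates $G$ on the class of all coefficients.

\section{Realisations: counts, degree and truncation}\label{sec:real}

\subsection{Counts}
The channel $P_ta$ is computed once.
Each block then needs two products and two heat applications for $A_t$, and $m$ heat applications for $R$.
The initial step costs $m$ heat applications and the output layer costs one.
The totals are $2N$ products and $(N+1)(m+2)$ heat applications.
On $\AB(B)$ the second number is $O(\sqrt\kappa\log^2(2\kappa B/\eta))$, against $O(\kappa\log^3(2\kappa B/\eta))$ for the heat family of \cite{Han26}.
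Since $R=2t\sum_{0\le k<2^m}P_{2kt}$ is an exponential sum, it is a single layer in the sense of that paper.

\subsection{The degree in the coefficient}\label{subsec:degree}

\begin{proof}[Proof of Theorem~C(iii)]
The operator $A_t$ is linear in $a$, so $v_{n+1}$ has degree at most $n$.
For the lower bound, let $Lf=f$ with $\norm f=1$, and let $\Net$ be an emulating network of degree $n$.
For a constant coefficient $\alpha$ we have $G(\alpha,f)=f/\alpha$.
The function $p(\alpha)=\inner{\Net(\alpha,f),f}$ is a polynomial of degree at most $n$, and
\[
\abs{\alpha^{-1}-p(\alpha)}=\abs[\big]{\E\bigl(G(\alpha,f)-\Net(\alpha,f),f\bigr)}\le\varepsilon\qquad(\amin\le\alpha\le\amax).
\]
By a theorem of Chebyshev \cite{Mei67}, the error of best uniform approximation of $1/\alpha$ on this interval by polynomials of degree at most $n$ is $\frac12(\amin^{-1}-\amax^{-1})\rho^n$.
Hence $2\eta\ge(1-\kappa^{-1})\rho^n\ge\rho^{n+1}$.
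Using \eqref{eq:recipe} and $\log(1/\rho)\ge2/\sqrt\kappa$, we conclude that
\[
n\ge\frac{\log(24/\eta)-\log48}{\log(1/\rho)}-1\ge N-2\sqrt\kappa-1\ge N-3\sqrt\kappa.\qedhere
\]
\end{proof}

\subsection{Truncation after each step}
Projecting the iterates turns our scheme into a Galerkin method.
No stronger norm of the iterates is needed to analyse it.

\begin{corollary}[Projected iteration]\label{cor:truncation}
Let $\Lambda>0$, and let $Q$ be an orthogonal projection that commutes with the semigroup and whose range contains the spectral subspace of $L$ for $[0,\Lambda)$.
If $R$ is replaced by $QR$ in \eqref{eq:scheme}, then \eqref{eq:main} holds with the additional term
\[
\frac{4\sqrt\kappa}{\amin}\Bigl(\Lambda^{-1/2}+\frac{7\,\omega_a(1/\Lambda)}{2\amin}\Bigr)\norm f .
\]
\end{corollary}

\begin{proof}
Let $\Pi$ be the projection of $\Ld$ onto $Q\Ld$ that is orthogonal for $\norm\cdot_A$.
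The projected scheme is the Chebyshev iteration for $QA_tw=Qf$ on $Q\Ld$, and the solution of this equation is $w=\Pi u_t$.
The spectral bounds restrict to $Q\Ld$, and $\norm w_A\le\norm{u_t}_A$.
So Proposition~\ref{prop:iteration} and \eqref{eq:crude} remain valid with $w$ in place of $u_t$.
Moreover,
\[
\norm{u-w}_A\le\norm{\Pi(u-u_t)}_A+\norm{u-\Pi u}_A\le\norm{u-u_t}_A+\sqrt\kappa\,\norm{u-Qu}_1 .
\]
The proof of Theorem~B therefore applies, with the additional error $\sqrt\kappa\norm{u-Qu}_1$.
Finally, $\norm{u-Qu}_1\le(1-\me^{-1})^{-1}\norm{u-P_{1/\Lambda}u}_1$, and Theorem~\ref{thm:regularity} gives the stated term.
\end{proof}

On $\TT^d$, let $Q$ retain the frequencies $\abs k_\infty\le n$, so that $\Lambda=(n+1)^2$.
Only the frequencies $\abs k_\infty\le2n$ of $a$ enter $QA_tQ$.
Once the others are discarded, the retained frequencies of each product are free of aliasing on a grid of $4n+1$ points per direction.
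For the classes of Theorem~B(ii), some $n=O(\kappa^{3/2}B/\eta)$ gives accuracy $2\varepsilon$.
Unlike the grid in \cite{Han26}, this number of points per direction contains no factor $N$ or $\sqrt d$.

\section{Conclusions and limitations}\label{sec:conclusion}

Heat layers and products emulate the Darcy operator of any symmetric Markov semigroup with a spectral gap.
Positivity of the product defect gives stability, and the heat modulus of the coefficient gives the rate.
On the torus, the scheme converges uniformly on a class of coefficients exactly when the class is relatively compact in $L^1$.

Several points remain open.
We have not removed the factor $1/(2t)$, and we have not analysed rounding errors or run numerical experiments.
The exponent $\gamma$ in Theorem~A is not claimed to be optimal.
Outside the torus, Theorem~C(i) gives no rate for coefficients whose heat modulus does not tend to zero.
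We also do not know whether networks of much higher degree can reach accuracy $\varepsilon$ with substantially fewer than $\sqrt\kappa\log(1/\varepsilon)$ products.

\appendix
\section{Auxiliary lemmas on weighted energies and the heat modulus}\label{app:aux}

Assumption~\ref{ass} does not provide a kernel, so we first record a substitute.
For a finite sum $\Theta(x,y)=\sum_i\varphi_i(x)\psi_i(y)$ with bounded measurable factors, put $\mathsf E_s\Theta=\sum_i\varphi_iP_s\psi_i$.
If $\Theta\ge0$ everywhere, then $\mathsf E_s\Theta\ge0$ a.e.
Indeed, $\sum_i\zeta_iP_s\psi_i\ge0$ a.e.\ for each vector $\zeta$ in the range of $(\varphi_i)_i$.
By passing to a countable dense subset of that range, we can choose the null set independently of $\zeta$, and we then take $\zeta_i=\varphi_i(x)$.
Thus $\mathsf E_s$ is a well-defined positive linear map.
In particular it satisfies the Cauchy--Schwarz and Minkowski inequalities a.e.
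We write $\mathsf du(x,y)=u(y)-u(x)$.

\begin{proof}[Proof of Lemma~\ref{lem:energies}]
For $u,v\in V$ we have $\E(u,v)=\lim_{s\to0}s^{-1}\inner{u-P_su,v}$.
Expanding the products shows that
\[
\E_h(u,v)=\lim_{s\to0}\frac1{2s}\int h\,\mathsf E_s(\mathsf du\,\mathsf dv)\dint\mu\qquad(h,u,v\in V_\infty).
\]
This gives (F1) on $V_\infty$, and with it $\abs{\E_h(u,v)}\le\norm h_\infty\norm u_1\norm v_1$.
Both statements pass to the closures, because a nonnegative uniform limit of elements of $V_\infty$ is also a uniform limit of nonnegative ones.
If there is a carr\'e du champ, (F1) for $g,h\in L^\infty$ follows from $\Gamma(u,v)^2\le\Gamma(u)\Gamma(v)$.

Identity (F2) is the sum of two instances of \eqref{eq:weighted}.
Property (F3) follows from the limit formula with $h\equiv1$ and Picone's inequality
\[
\mathsf d(z^2/g)\,\mathsf dg=z(x)^2+z(y)^2-z(x)^2\frac{g(y)}{g(x)}-z(y)^2\frac{g(x)}{g(y)}\le(\mathsf dz)^2 .
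\]
For (F4), let first $u,v\in V_\infty$.
As functions of $s>0$, the three maps $P_sh$, $uP_sh$ and $vP_sh$ are continuous in $L^2$ and locally bounded in $V$.
They are therefore weakly continuous in $V$, which suffices by \eqref{eq:weighted}.
The general case follows by density, the approximation being uniform in $s$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:modulus}]
Write $\omega=\omega_a(t)$, so that $\mathsf E_s(\mathsf da)^2\le\omega^2$ for $s\le t$.

(i) We have $P_sa-a=\mathsf E_s\mathsf da$, so the bound is Cauchy--Schwarz. The second statement follows because $P_sa\in V_\infty$.

(ii) For a constant $k$ and $s\le t$, Minkowski's inequality gives
\begin{equation}\label{eq:minkowski}
\bigl(P_s[(a-k)^2]\bigr)^{1/2}\le\abs{a-k}+\omega .
\end{equation}
Iterating this with Minkowski's inequality for $P_s$, we get
\[
P_r(a^2)-2kP_ra+k^2\le(\abs{a-k}+n\omega)^2\qquad(r\le nt).
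\]
Both sides are continuous in $k$, so the inequality holds for all $k$ off a single null set.
Taking $k=a(x)$ gives $\omega_a(nt)\le n\omega$.
Since $J_t=t^{-1}\int_0^\infty\me^{-r/t}P_r\dint r$, it follows that
\[
J_t(a^2)-2aJ_ta+a^2\le\omega^2\sum_{n\ge1}n^2(\me^{1-n}-\me^{-n})=\frac{1+\me^{-1}}{(1-\me^{-1})^2}\,\omega^2\le4\omega^2 .
\]

(iii) Let $\alpha=\norm{\sqrt{\Gamma(a)}}_\infty$ and $\beta=\norm{La}_\infty$ be finite, and put $w=a-k$.
For $0\le h\in L^\infty$ and $r>0$, \eqref{eq:weighted} gives
\[
\frac{\mathrm d}{\mathrm dr}\int w^2P_rh\dint\mu=-\E(P_rh,w^2)=2\int P_rh\,\bigl(\Gamma(a)-wLa\bigr)\dint\mu\le2\int h\,\bigl(\alpha^2+\beta P_r\abs w\bigr)\dint\mu .
\]
Integrating in $r$ and using \eqref{eq:minkowski}, we obtain $P_s(w^2)\le w^2+2t\alpha^2+2t\beta(\abs w+\omega)$ for $s\le t$.
As in (ii) we may take $k=a(x)$.
This gives $\omega^2\le2t\alpha^2+2t\beta\omega$, and hence $\omega\le\sqrt{2t}\,\alpha+2t\beta$.

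(iv) Apply Minkowski's inequality to the Fourier series of $a(x+\xi_s)-a(x)$, using $\EE\abs{\me^{ik\cdot\xi_s}-1}^2=2(1-\me^{-s\abs k^2})\le2s\abs k^2$.
\end{proof}

\end{document}
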